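\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{url}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Short Convergence Proof for Molecular Maximum Likelihood Estimation
from Data that Generate All Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gopalkrishnan's scheme turns a log-linear model into a mass-conserving reaction
system meant to converge to the maximum likelihood distribution, and adds
reactions that read out the parameters. His convergence theorem is known to fail
for some data with zero counts. We give a short, self-contained proof that, for
every choice of kernel basis, the distribution is computed exactly when the
reactions can generate all species from those observed. This includes all
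positive data. For such data the read-out converges to a maximum likelihood
estimator, under the scheme's own requirements that the chosen columns of the
design matrix are nonnegative and that no row is zero. The hard step is to keep
the concentrations away from zero, which earlier proofs do by constructing
invariant regions. We replace that construction by one extremal choice: a
lexicographically largest weight vector gives a linear function that would have
to be increasing at the moment it reaches a new minimum.
\end{abstract}

\section{Introduction}
A chemical system relaxing to equilibrium and a statistician fitting a log-linear
model both maximize entropy under linear constraints. Gopalkrishnan~\cite{Gop}
made this into a scheme for molecular computation, in which the data are the
initial concentrations and the answer is the equilibrium. It is easy to see that
the answer is an equilibrium. The substance of his main result
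\cite[Theorems~5 and~6]{Gop} is that the dynamics gets there.

\medskip\noindent\textbf{The problem:}
An example shows the obstacle. Take the design matrix
$A=\left(\begin{smallmatrix}3&2&1&0\\0&1&2&3\end{smallmatrix}\right)$, whose four
outcomes have probabilities
$\theta_1^3,\theta_1^2\theta_2,\theta_1\theta_2^2,\theta_2^3$. The vectors
$(1,-2,1,0)$ and $(0,1,-2,1)$ form a basis of its integer kernel, and the scheme
converts them to the reactions
\[
X_1+X_3\rightleftharpoons 2X_2,\qquad X_2+X_4\rightleftharpoons 2X_3 .
\]
For the counts $(1,0,0,1)$ the maximum likelihood distribution is uniform. Yet no
reaction can fire at the initial state $(\frac12,0,0,\frac12)$. So the theorem, as
printed for all nonzero data, is false. Henriksson, Am\'endola, Rodriguez and
Yu~\cite{HARY} found the error, which lies in \cite[Lemma~2]{Gop}, and avoided it
by enlarging the network.

The error also affects the proof for positive data. The counts $(2,1,1,2)$, once
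normalized, have the same conserved quantities as the frozen state above, and a
proof must rule out such states as limits. For the original network with an
arbitrary basis, the only proofs we know go through the general persistence
theorems behind the Global Attractor Conjecture~\cite{Cra,OAI,Lv}.

\medskip\noindent\textbf{Our contribution:}
We prove the convergence theorem for every basis and for all data for which it is
true. As in~\cite{Gop}, the outcome reactions are taken to conserve mass. We
assume no persistence or stability theorem, and no lemma of~\cite{Gop}.
\begin{itemize}
\item Lemma~\ref{lem:fix} is a fixed point lemma for minimizers of linear
functions. Its proof, which uses two inequalities and a lexicographic maximum, is
the new ingredient. It gives in two paragraphs the known theorem that bounded
positive trajectories of weakly reversible systems stay away from zero
(Theorem~\ref{thm:pers}).
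\item Theorem~\ref{thm:MLD} shows that the scheme computes the maximum likelihood
distribution if and only if the observed species generate all the others.
\item Theorem~\ref{thm:MLE} shows that for such data the read-out converges to a
maximum likelihood estimator, provided the columns it uses are nonnegative and no
row of $A$ is zero. One entropy estimate, Lemma~\ref{lem:conv}, serves both
theorems, so the perturbation theory of \cite[Section~3.2]{Gop} is not needed.
\end{itemize}

\section{Maximum Likelihood in Toric Models}
This section is classical~\cite{Birch,HJ,PS}. We include the proofs because they
are brief. Logarithms, quotients and inequalities of vectors are taken
coordinatewise, and $z^v:=\prod_i z_i^{v_i}$. The \textbf{relative entropy} of
positive vectors is
\[
D(z\|\alpha):=\sum_i \bigl(z_i\log(z_i/\alpha_i)-z_i+\alpha_i\bigr).
\]
Its $i$th summand is strictly convex in $z_i$, grows faster than linearly, and has
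minimum $0$ at $z_i=\alpha_i$.

\begin{definition}[Toric Model]
A \textbf{design matrix} is an $m\times n$ integer matrix $A$ whose columns
$a_1,\dots,a_n$ have equal sums. Put $p_A(\theta):=(\theta^{a_1},\dots,\theta^{a_n})$
and $\Theta:=\{\theta\in\R^m_{>0}\mid\sum_j\theta^{a_j}=1\}$. For a nonzero
\textbf{data vector} $u\in\Z^n_{\ge0}$, put $\bar u:=u/\sum_j u_j$. A
\textbf{maximum likelihood estimator} is a maximizer of $u\cdot\log p_A(\theta)$
over $\Theta$, and its image under $p_A$ is a \textbf{maximum likelihood
distribution}. The \textbf{sufficient polytope} is
$P_A(u):=\{p\in\R^n_{>0}\mid Ap=A\bar u\}$.
\end{definition}

Throughout, we assume that $(1,\dots,1)$ lies in the row space of $A$, so that the
points of $P_A(u)$ are probability vectors. This is automatic unless the common
column sum is $0$, and it is the mass conservation used
in~\cite{Gop}.\footnote{It cannot be omitted. For
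$A=\left(\begin{smallmatrix}1&2\\-1&-2\end{smallmatrix}\right)$ the model is a
single point $p$, and $p_1+2p_2$ is irrational. The scheme conserves $x_1+2x_2$,
which is rational at $\bar u$.}

\begin{lemma}\label{lem:birch}
For every subspace $H\subseteq\R^d$ and all $z,\gamma\in\R^d_{>0}$, there is a
positive $\alpha\in z+H$ with $\log(\alpha/\gamma)\in H^\perp$.
\end{lemma}
\begin{proof}
Each summand of $\sum_i(\gamma_ie^{w_i}-z_iw_i)$ is bounded below and tends to
$\infty$ with $|w_i|$. So the sum has a minimizer $w$ on $H^\perp$. Put
$\alpha_i:=\gamma_ie^{w_i}$. The gradient at $w$ is $\alpha-z$, which therefore
lies in $H$.\qed
\end{proof}

\begin{theorem}[Birch]\label{thm:birch}
If $P_A(u)$ is nonempty, then there is a unique maximum likelihood distribution
$\hat p$, and it lies in $P_A(u)$. The maximum likelihood estimators are the
positive solutions of $p_A(\theta)=\hat p$.
\end{theorem}
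\begin{proof}
Apply Lemma~\ref{lem:birch} with $H=\ker A$, $z\in P_A(u)$ and
$\gamma=(1,\dots,1)$. It gives $\hat p\in P_A(u)$ with $\log\hat p$ in the row
space of $A$, so $\hat p\in p_A(\Theta)$. For any $p\in p_A(\Theta)$, the vector
$\log p$ is in the row space, and hence
\[
\bar u\cdot\log p=\hat p\cdot\log p=\hat p\cdot\log\hat p-D(\hat p\|p).
\]
This is largest exactly when $p=\hat p$.\qed
\end{proof}

\section{Reaction Networks}
Subsection~\ref{sub:review} fixes notation. Subsection~\ref{sub:pers} contains the
new argument, and Subsection~\ref{sub:conv} the entropy estimate.

\subsection{Brief Review of Mass-Action Kinetics}\label{sub:review}
\begin{definition}[Reaction System]
A \textbf{reaction system} on $d$ species is a finite set of reactions $y\to y'$,
with $y,y'\in\Z^d_{\ge0}$, each having a rate $\kappa_{y\to y'}>0$. It is
\textbf{weakly reversible} if for each reaction $y\to y'$ some path of reactions
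leads from $y'$ back to $y$. Its \textbf{mass-action equations} are
\begin{equation}\label{eq:ma}
\dot x=\sum_{y\to y'}\kappa_{y\to y'}\,x^y\,(y'-y).
\end{equation}
\end{definition}

A reaction that consumes species $i$ has $x_i$ as a factor of $x^y$. So
$\dot x_i=F_i(x)-x_iG_i(x)$, where $F_i$ and $G_i$ are polynomials with
nonnegative coefficients, and $F_i$ collects the reactions with $y_i'>y_i$. In
particular, solutions that start nonnegative remain so. The derivative of
$x_i\exp\int_0^tG_i$ is $F_i\exp\int_0^tG_i$, which gives a familiar
rule~\cite{Vol}:
\begin{quote}
(P)\quad If $x_i(0)>0$, or if some reaction with $y'_i>y_i$ has $x(t)^y>0$ for all
$t>0$, then $x_i(t)>0$ for all $t>0$.
\end{quote}

\subsection{A Fixed Point Proof of Persistence}\label{sub:pers}
Here is the idea. At a point $x\approx(e^{-kr_1},\dots,e^{-kr_d})$ with $k$ large,
we have $x^y\approx e^{-k\,r\cdot y}$. A reversible reaction then runs from the
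side with smaller $r\cdot y$ to the side with larger $r\cdot y$, which raises
$r\cdot x$. For a trajectory that approaches the boundary, we will find an $r$ such
that $r\cdot x$ reaches a new minimum at a point of just this form.

To avoid passing to subsequences, fix a nonprincipal ultrafilter on the positive
integers. A statement holds \textbf{for most $k$} if the set of such $k$ is in the
ultrafilter. The \textbf{order} of a bounded nonnegative sequence $a=(a_k)$,
defined for all large $k$, is the limit along the ultrafilter
\[
\ord a:=\lim_k\,-\tfrac1k\log a_k\ \in[0,\infty],
\]
where $-\log0=\infty$. Positive constants have order $0$, and
\[
\ord(a+a')=\min(\ord a,\ord a'),\qquad \ord(aa')=\ord a+\ord a'.
\]
If $\ord a<\ord a'$, then $a_k>a'_k$ for most $k$. Equivalently, if $a_k\le a'_k$
for most $k$, then $\ord a\ge\ord a'$.

\begin{lemma}[Fixed Point Lemma]\label{lem:fix}
For each large $k$, let $K_k\subseteq[e^{-k},1]^d$ be a compact set containing a
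point with a coordinate equal to $e^{-k}$. For each $r\in[0,1]^d$, choose a
minimizer $z^{(k)}(r)$ of $z\mapsto r\cdot z$ on $K_k$, and put
$\pi_j(r):=\ord z^{(k)}_j(r)\in[0,1]$. Then $\pi(r)=r$ for some $r\ne0$.
\end{lemma}
\begin{proof}
We suppress the index $k$. Let $f(r):=\min_{z\in K}r\cdot z=r\cdot z(r)$, which is
nondecreasing in each coordinate of $r$. Write $r\wedge s$ for the vector with
entries $\min(r_j,s)$. Call $r\in[0,1]^d$ \textbf{admissible} if
\begin{equation}\label{eq:adm}
\ord\bigl(f(r)-f(r\wedge s)\bigr)\ge s
\end{equation}
for all $s\in[0,1]$. The condition is trivial for $s\ge\max_jr_j$. Some standard
basis vector $e_i$ has $f(e_i)=e^{-k}$ for most $k$, and is therefore admissible.

We need two facts about an admissible vector $q$.
\begin{enumerate}
\item[(a)] \emph{$\pi(q)\ge q$.} Indeed, for $0\le s<q_j$,
\[
(q_j-s)\,z_j(q)\le(q-q\wedge s)\cdot z(q)\le f(q)-f(q\wedge s),
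\]
so $\pi_j(q)\ge s$.
\item[(b)] \emph{Let $r\in[0,1]^d$ and $s\in[0,1]$. If $r\ge q\wedge s$, and
$\pi_j(q)\ge s$ whenever $r_j>q_j$, then \eqref{eq:adm} holds for $r$ and $s$.}
Indeed, $f(r)\le r\cdot z(q)$ and $f(r\wedge s)\ge f(q\wedge s)$, so
\[
f(r)-f(r\wedge s)\le\bigl(f(q)-f(q\wedge s)\bigr)+\sum_{j:\,r_j>q_j}z_j(q),
\]
and every term on the right has order at least $s$.
\end{enumerate}
Now compare vectors by sorting their entries in increasing order and comparing the
sorted lists lexicographically.

\smallskip
\emph{There is a largest admissible vector.} We maximize the sorted entries one at
a time, for $l=1,\dots,d$. Suppose that the successive maxima $s_1,\dots,s_{l-1}$
are attained. Let $s_l$ be the supremum of the $l$th sorted entry over the
admissible vectors whose sorted list begins with $s_1,\dots,s_{l-1}$. There are
finitely many orderings of the coordinates, so the vectors with one fixed ordering
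have the same supremum. For ease of notation let it be $q_1\le\dots\le q_d$. Put
\[
r:=(s_1,\dots,s_{l-1},s_l,\dots,s_l).
\]
Given $s<s_l$, take one of these vectors $q$ with $q_l\ge s$. Then
$r\ge q\wedge s$. Also $r_j>q_j$ forces $j\ge l$, and then
$\pi_j(q)\ge q_j\ge s$ by~(a). So $r$ is admissible by~(b), and $s_l$ is attained.

\smallskip
\emph{A largest admissible vector $q$ is a nonzero fixed point.} It is nonzero
because a standard basis vector is admissible. If $\pi(q)\ne q$, then by~(a) some
$\sigma:=\pi_i(q)$ exceeds $q_i$. Define
\[
r_i:=\sigma,\qquad r_j:=\min(q_j,\sigma)\quad(j\ne i).
\]
Then (b) applies for every $s<\sigma$, so $r$ is admissible. The entries of $r$
below $\sigma$ are those of $q$, with one copy of $q_i$ removed. Hence $r$ is
larger than $q$, a contradiction.\qed
\end{proof}

\begin{theorem}[Persistence of Bounded Trajectories]\label{thm:pers}
Let $x:[0,\infty)\to\R^d_{>0}$ be a bounded solution of the mass-action equations
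of a weakly reversible reaction system. Then $\inf_{t\ge0}\min_jx_j(t)>0$.
\end{theorem}
\begin{proof}
Suppose not, and let $M$ bound all the coordinates. For large $k$, let $T_k$ be
the first time at which $\min_jx_j=Me^{-k}$. Apply Lemma~\ref{lem:fix} to
$K_k:=x([0,T_k])/M$, always choosing the minimizer that is visited first. We
obtain $r\ne0$ such that the earliest minimizer $t_k$ of $r\cdot x(t)$ on $[0,T_k]$
satisfies $\ord x_j(t_k)=r_j$ for all $j$. The constants $x_j(0)$ have order $0$,
so $t_k>0$ for most $k$. Hence $r\cdot x(t)$ is not constant, and for most $k$
\begin{equation}\label{eq:down}
0\ \ge\ r\cdot\dot x(t_k)=\sum_{y\to y'}\kappa_{y\to y'}\,x(t_k)^y\,(r\cdot y'-r\cdot y).
\end{equation}

The sign of each term is independent of $k$, and a nonzero term has order
$r\cdot y$. Some term is nonzero, since $r\cdot x(t)$ is not constant. If
$y\to y'$ gives a negative term, follow a path from $y'$ back to $y$, and take its
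first reaction $w\to w'$ with $r\cdot w'>r\cdot y'$. This reaction gives a positive
term of order $r\cdot w\le r\cdot y'<r\cdot y$. So the sum of the positive terms
has smaller order than the absolute value of the sum of the negative terms. Thus
$r\cdot\dot x(t_k)>0$ for most $k$, contradicting~\eqref{eq:down}.\qed
\end{proof}

\subsection{One Entropy Estimate for Both Stages}\label{sub:conv}
The next lemma is the Lyapunov argument of Horn and Jackson~\cite{HJ}, arranged to
tolerate an error that tends to zero. It does not assume that $z$ is bounded.

\begin{lemma}\label{lem:conv}
Let $E\subset\R^d$ be finite, let $\alpha\in\R^d_{>0}$, and let $c>0$. Suppose that
$z:[1,\infty)\to\R^d_{>0}$ takes values in $\alpha+\operatorname{span}E$ and
satisfies
\[
\dot z=\sum_{v\in E}c_v(t)\bigl(\rho_v(t)-(z/\alpha)^v\bigr)\,v,
\]
where $c\le c_v(t)\le1$ and $\rho_v(t)\to1$ as $t\to\infty$. Then $z(t)\to\alpha$.
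\end{lemma}
\begin{proof}
We may assume that $E$ is nonempty. Put $V:=D(z\|\alpha)$,
$\ell_v:=v\cdot\log(z/\alpha)$ and $\lambda:=\max_v|\ell_v|$. Write
$z-\alpha=\sum_v\xi_vv$, with coefficients depending linearly on $z-\alpha$. Since
$D(\cdot\|\alpha)$ grows faster than linearly, $\sum_v|\xi_v|\le C(1+V)$ for a
constant $C>0$. Therefore
\begin{equation}\label{eq:coer}
V\le D(z\|\alpha)+D(\alpha\|z)=(z-\alpha)\cdot\log(z/\alpha)=\sum_v\xi_v\ell_v\le C(1+V)\lambda .
\end{equation}
Using $(e^\ell-1)\ell\ge|\ell|(1-e^{-|\ell|})\ge0$, we also have
\begin{equation}\label{eq:diss}
\dot V=\sum_vc_v(\rho_v-e^{\ell_v})\ell_v
\le-\lambda\Bigl(c\,(1-e^{-\lambda})-\sum_v|\rho_v-1|\Bigr).
\end{equation}
Fix $\varepsilon>0$ and put $\delta:=\varepsilon/(C(1+\varepsilon))$. Whenever
$V\ge\varepsilon$, inequality \eqref{eq:coer} gives $\lambda\ge\delta$. If also $t$
is large enough, \eqref{eq:diss} gives $\dot V\le-\frac12c\,\delta(1-e^{-\delta})$.
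So $V\le\varepsilon$ from some time on. Hence $V\to0$, and $z\to\alpha$.\qed
\end{proof}

\section{Main Result}
We recall the scheme of \cite[Definition~8]{Gop}. There $B$ is a basis of the
lattice $\Z^n\cap\ker A$. Following~\cite{HARY}, we allow any finite spanning set.
We write $b=b^+-b^-$ for the decomposition into positive and negative parts.

\begin{definition}
Let $A$ be a design matrix, let $B\subset\Z^n$ be a finite set spanning $\ker A$,
and let $B'$ index a maximal linearly independent set of columns of $A$. All rates
below equal $1$.
\begin{enumerate}
\item The system $\mathcal S_{MLD}(A,B)$ has species $X_1,\dots,X_n$ and, for each
$b\in B$, the reactions $\sum_jb_j^+X_j\rightleftharpoons\sum_jb^-_jX_j$. Its
equations are
\begin{equation}\label{eq:x}
\dot x=\sum_{b\in B}\bigl(x^{b^-}-x^{b^+}\bigr)\,b .
\end{equation}
\item Suppose $a_j\ge0$ for all $j\in B'$. The system $\mathcal S_{MLE}(A,B,B')$
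has in addition the species $\theta_1,\dots,\theta_m$ and, for each $j\in B'$, the
reactions $\sum_ia_{ij}\theta_i\to0$ and $X_j\to X_j+\sum_ia_{ij}\theta_i$. Its
equations are \eqref{eq:x} and
\begin{equation}\label{eq:theta}
\dot\theta=\sum_{j\in B'}\bigl(x_j-\theta^{a_j}\bigr)\,a_j .
\end{equation}
\end{enumerate}
\end{definition}
The condition $a_j\ge0$ is implicit in~\cite{Gop}, since a reaction cannot have
negative coefficients. The next definition is the hypothesis missing there.

\begin{definition}
Start with the species $X_j$ for which $u_j>0$. Whenever all species on one side of
a reaction of $\mathcal S_{MLD}(A,B)$ have been obtained, add those on the other
side. Let $J(u)$ be the final set of indices. The data vector $u$
\textbf{generates all species} if $J(u)=\{1,\dots,n\}$.
\end{definition}

\begin{theorem}[Convergence to the Maximum Likelihood Distribution]\label{thm:MLD}
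Let $A$ be a design matrix with $(1,\dots,1)$ in its row space, and let $u$ be a
nonzero data vector. The solution of $\mathcal S_{MLD}(A,B)$ with $x(0)=\bar u$
exists for all $t\ge0$.
\begin{enumerate}
\item If $u$ generates all species, in particular if $u$ is positive, then the
maximum likelihood distribution $\hat p$ exists and $x(t)\to\hat p$.
\item Otherwise some $x_j$ vanishes identically, so $x(t)$ converges to no point of
the model $p_A(\Theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The solution is nonnegative and conserves $Ax$. So it stays in the probability
simplex and exists for all time.

1. By rule (P), applied along the construction of $J(u)$, the vector $x(t)$ is
positive for all $t>0$. Thus $x(1)\in P_A(u)$, and Theorem~\ref{thm:birch} gives
$\hat p$, with $x(t)-\hat p\in\ker A=\operatorname{span}B$. For $b\in B$ we have
$\hat p^{\,b}=1$, because $\hat p\in p_A(\Theta)$ and $Ab=0$. So \eqref{eq:x} reads
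\[
\dot x=\sum_{b\in B}x^{b^-}\bigl(1-(x/\hat p)^b\bigr)\,b .
\]
The coefficients $x^{b^-}$ are at most $1$. By Theorem~\ref{thm:pers}, applied from
time $1$, they are bounded away from $0$ on $[1,\infty)$. Lemma~\ref{lem:conv}
gives $x(t)\to\hat p$.

2. For each $b\in B$, the set $J(u)$ contains both of $\supp b^+$ and $\supp b^-$,
or neither. Consider the subspace where $x_j=0$ for all $j\notin J(u)$. In the
first case $b$ lies in this subspace, and in the second case $x^{b^+}$ and
$x^{b^-}$ both vanish on it. So the subspace is invariant under \eqref{eq:x}, and
it contains $\bar u$.\qed
\end{proof}

\begin{remark}
Part 1 includes every case that the siphon criterion~\cite{ADS} invoked
in~\cite{Gop} can reach. Suppose $P_A(u)$ is nonempty and $u$ does not generate all
species. The complement $T$ of $J(u)$ is then a nonempty siphon: a reaction with a
product in $T$ has a reactant in $T$. It is critical, meaning that it supports no
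nonzero conservation law $v\ge0$, because such a law would vanish at $\bar u$ and
be positive on $P_A(u)$. So in a network without critical siphons, every $u$ with
$P_A(u)\ne\emptyset$ generates all species.
\end{remark}

We turn to the read-out. As in \cite{Gop}, we exclude zero rows of $A$, whose
parameters appear in neither the model nor the reactions.

\begin{theorem}[Convergence to a Maximum Likelihood Estimator]\label{thm:MLE}
Let $A$ be a design matrix with no zero row and with $a_j\ge0$ for all $j\in B'$.
Let $u$ generate all species. The solution of $\mathcal S_{MLE}(A,B,B')$ with
$x(0)=\bar u$ and any $\theta(0)\in\R^m_{\ge0}$, for instance $\theta(0)=0$, exists
for all $t\ge0$. Moreover $x(t)\to\hat p$, and $\theta(t)$ converges to a maximum
likelihood estimator $\hat\theta$ for $u$.
\end{theorem}
\begin{proof}
The common column sum is positive, so Theorem~\ref{thm:MLD} applies and gives
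$x(t)\to\hat p$. By \eqref{eq:theta} we have
$0\le\theta(t)\le\theta(0)+t\sum_{j\in B'}a_j$, so the solution exists for all
time. The columns in $B'$ span the column space of $A$, so each row has a positive
entry in one of them. Since $x(t)$ is positive for $t>0$, rule (P) shows that
$\theta(t)$ is too.

Choose $\gamma\in\Theta$ with $p_A(\gamma)=\hat p$. Apply Lemma~\ref{lem:birch}
with $z=\theta(1)$ and with $H$ the column space of $A$. It gives a positive
$\hat\theta\in\theta(1)+H$ with $\hat\theta^{a_j}=\gamma^{a_j}=\hat p_j$ for all
$j$. By Theorem~\ref{thm:birch}, $\hat\theta$ is a maximum likelihood estimator.
Now $\theta(t)$ stays in $\hat\theta+H$, and \eqref{eq:theta} reads
\[
\dot\theta=\sum_{j\in B'}\hat p_j\Bigl(\frac{x_j(t)}{\hat p_j}-(\theta/\hat\theta)^{a_j}\Bigr)a_j .
\]
Lemma~\ref{lem:conv} gives $\theta(t)\to\hat\theta$.\qed
\end{proof}

By Theorem~\ref{thm:birch}, the estimator is unique when $A$ has rank $m$.
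Otherwise there are many, and the system selects one in $\theta(0)+H$.

\section{Related Work and Conclusions}
The scheme, and the plan of treating its two stages in turn, are due to
Gopalkrishnan~\cite{Gop}. His argument passes from primality of a binomial ideal to
the absence of critical siphons, and then uses the criterion of Angeli,
De~Leenheer and Sontag~\cite{ADS}. For the read-out he sketches a stability theorem
for differential inclusions. Henriksson et al.~\cite{HARY} showed that the first
step fails for general lattice bases, and proved convergence of the first stage
when $B$ is a Markov basis.

For an arbitrary basis and positive data, convergence of the first stage is an
instance of the Global Attractor Conjecture. Craciun~\cite{Cra} gives a proof of
that conjecture, and of Theorem~\ref{thm:pers}, through a long geometric
construction for toric differential inclusions. The simplest earlier proof of
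Theorem~\ref{thm:pers} that we know, and the work closest to ours, is
OpenAI's~\cite{OAI}. Lv, Ni, Wang and He~\cite{Lv} build on it in their
self-contained treatment of detailed balanced systems.

The proof in~\cite{OAI} constructs a minimum of finitely many affine functions
whose active slopes at $(h^{p_1},\dots,h^{p_d})$ approximate $p$ within a
prescribed, possibly discontinuous, tolerance. The construction is an induction on
dimension. Each step builds a local family for every value of the smallest
exponent, verifies it, extends it to nearby values by compactness, and glues
finitely many families with shifted offsets. The resulting function defines an
invariant polytope.

We owe to \cite{OAI} the idea of using linear functions whose slopes match the
exponents of the point and do not depend on the scale. Lemma~\ref{lem:fix} can be
read as a dual form of their approximation lemma. The saving comes from minimizing
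over the trajectory first. One slope is then enough, and it matches the limiting
exponents exactly. The tolerances, offsets, local families, gluing and invariant
polytope all disappear.

The remaining ingredients are standard. The comparison of monomials along a return
path, which ends the proof of Theorem~\ref{thm:pers}, goes back to the tiers of
Anderson~\cite{And} and to endotactic networks~\cite{CNP,GMS}. The order on sorted
vectors is the leximin order, familiar from the nucleolus of a cooperative
game~\cite{Sch}.

Our argument gives less information than the construction it replaces. The
polytope of~\cite{OAI} also proves that weakly reversible trajectories are bounded,
which for the scheme follows from conservation of mass. We argue by contradiction,
and obtain no explicit lower bound on the concentrations and no bound on the
running time. Such bounds, in terms of $A$, $B$ and $u$, would help in choosing a
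basis for an implementation.

\end{document}
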